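\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\xb}{\bar{x}}
\newcommand{\xs}{x^{\star}_{\Hc}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Byzantine Fault-Tolerance\\
for Local SGD with Comparative Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit federated optimization with $N$ agents, $f$ of which are Byzantine.
Gupta, Doan and Vaidya showed that, under $2f$-redundancy, local gradient descent
with their comparative elimination (CE) filter converges linearly to the exact
minimizer of the non-faulty cost. We give a short proof of this theorem. The
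filtered update equals the average of the non-faulty updates, after at most $f$
of them have been multiplied by matrices of norm at most one. Given this
identity, a triangle inequality handles any number of local steps, with a larger
range of step sizes and twice the exponent in the rate. The same identity gives
approximate fault-tolerance with stochastic gradients. In that setting one
coefficient in the original bounds is incorrect. We give a counterexample, and
prove a replacement that is optimal up to an absolute constant.
\end{abstract}

\begin{IEEEkeywords}
Byzantine agents, federated learning, comparative elimination, redundancy
\end{IEEEkeywords}

\section{Introduction}

Suppose that $N$ agents exchange messages with a trusted coordinator, and that
agent $i$ holds a cost $q^i(x)=\E[Q^i(x;X^i)]$ on $\R^d$. The agent can evaluate
a direction $G^i(x)$. This is $\nabla q^i(x)$ in the \emph{deterministic}
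setting, and $\nabla Q^i(x;X^i)$ for a fresh sample $X^i$ in the
\emph{stochastic} setting. Up to $f$ unidentified agents are Byzantine: they see
everything, may collude, and may send any message. The others form the set $\Hc$
of non-faulty agents. The goal, and the condition under which it can be met
\cite{GV}, are as follows.

\begin{definition}[Exact fault-tolerance]
An algorithm is exactly fault-tolerant if the non-faulty agents obtain a
minimizer $\xs$ of $\sum_{i\in\Hc}q^i$, whatever the Byzantine agents do.
\end{definition}

\begin{definition}[$2f$-redundancy]
The costs are $2f$-redundant if $\sum_{i\in\mathcal S}q^i$ and
$\sum_{i\in\Hc}q^i$ have the same minimizers whenever
$\mathcal S\subseteq\Hc$ and $|\mathcal S|\ge N-2f$.
\end{definition}

Gupta, Doan and Vaidya \cite{GDV} combine local stochastic gradient descent
(SGD), with $T$ local steps per round, and the CE filter, which drops the $f$
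reports farthest from the current estimate. Their main result is that this
method is exactly fault-tolerant in the deterministic setting. They also bound
its error in the stochastic setting. They give four separate proofs, according
to the setting and to whether $T=1$. Each expands the squared error into four to
six terms and estimates these in turn. For $T>1$, growth estimates for the local
iterates are needed first.

Our proof begins by removing the Byzantine reports from the recursion. Each
Byzantine update that passes the filter displaces a non-faulty update that is at
least as long. It is therefore the image of that update under a matrix of norm
at most one. Once these matrices are fixed, a round is a linear combination of
non-faulty updates, so the gradient, the local drift and the noise can be passed
through the filter separately. Put $\gamma=T\alpha$, where $\alpha$ is the step
size. A deterministic round then multiplies the distance to $\xs$ by at most
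\[
\underbrace{1-\mu\gamma}_{\text{one gradient step}}
\;+\;\underbrace{\tfrac23\mu\gamma}_{\text{filter}}
\;+\;\underbrace{\tfrac16\mu\gamma}_{\text{local drift}}
\;=\;1-\tfrac16\mu\gamma ,
\]
where $\mu$ is the strong convexity constant. There are no cross terms to
estimate, no induction over local steps, and no separate case $T=1$.

\subsection{Main Contributions}

We work under the hypotheses of \cite{GDV}, and use none of its results.
\begin{itemize}
\item \textbf{Deterministic setting.} Theorem~\ref{thm:det} contains the exact
fault-tolerance theorem \cite[Theorems 1 and 2]{GDV}, constants included.
\item \textbf{Stochastic setting.} Theorem~\ref{thm:sto} proves the guarantee
announced in \cite[Section I-A]{GDV}, namely linear convergence up to a mean
square error $\mathcal O(\sigma^2\alpha+\sigma^2f/(N-f))$, where $\sigma^2$
bounds the gradient variance. It matches or improves every part of
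\cite[Theorems 3 and 4]{GDV} except the coefficient of $\sigma^2f/(N-f)$. We do
not prove that coefficient in general, because it is false
(Theorem~\ref{thm:low} and Remark~\ref{rem:false}).
\end{itemize}

\subsection{Related Work}

Elimination of long gradients is studied in \cite{GV,GLV,Ghosh}. The comparison
of surviving Byzantine updates with discarded non-faulty ones comes from this
line of work and is used in \cite{GDV}. The fact that redundancy makes every
non-faulty gradient vanish at $\xs$ is from \cite{GV}. What we add is to write
the comparison as a matrix identity (Lemma~\ref{lem:filter}) and to build the
analysis on it. Later analyses of CE with local steps treat Polyak--{\L}ojasiewicz
costs \cite{DDR} and a two-time-scale method \cite{DD}. They keep the
decomposition of \cite{GDV} and its term-by-term estimates.

The closest argument in style is that of Zhou et al.\ \cite{Zhou}, who treat
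norm-based screening without local steps as a perturbed gradient step and bound
the unsquared distance. Their filter estimate contains the largest deviation of a
non-faulty gradient from a reference vector, with no factor $f/(N-f)$ in front.
Under $2f$-redundancy this deviation can be as large as the gradients
themselves, so that estimate does not give Theorem~\ref{thm:det}.

Our other tools are standard. The contraction property of a gradient step can be
found in \cite{RB}. Summing the local drift and absorbing it into the left-hand
side is common in federated optimization; see, e.g., \cite{Wang}. The last
recursion in the stochastic proof is of the kind used for biased SGD \cite{AS}.
Allouah et al.\ \cite{Allouah} showed, for a general class of robust aggregation
rules, that the noise part of the Byzantine error decreases like $1/T$.
Karimireddy, He and Jaggi \cite{KHJ} proved a lower bound for all
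permutation-invariant methods, and observed that robust rules are biased by
skewed noise. Theorem~\ref{thm:low} adapts their idea to CE with local steps.

\section{Local SGD with the CE Filter}\label{sec:alg}

The algorithm of \cite{GDV} takes a starting point $\xb_0$, an integer $T\ge1$
and a step size $\alpha>0$. Round $k=0,1,\dots$ has three steps.
\begin{enumerate}
\item Every non-faulty agent $i$ starts from $x^i_{k,0}=\xb_k$, computes
\begin{equation}\label{eq:local}
x^i_{k,t+1}=x^i_{k,t}-\alpha\,G^i(x^i_{k,t}),\qquad t=0,\dots,T-1,
\end{equation}
and reports $x^i_{k,T}$. For a Byzantine agent, $x^i_{k,T}$ denotes whatever
vector it reports.
\item The coordinator keeps a set $\Fc_k$ of $N-f$ agents with the smallest
distances $\|x^i_{k,T}-\xb_k\|$. Ties may be broken in any way.
\item The next estimate is
$\xb_{k+1}=\frac1{N-f}\sum_{i\in\Fc_k}x^i_{k,T}$.
\end{enumerate}
Here $\|\cdot\|$ is the Euclidean norm. For matrices it denotes the operator
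norm.

\section{Main Results}

As in \cite{GDV}, we take $|\Hc|=N-f$ and write
$q^{\Hc}=\frac1{|\Hc|}\sum_{i\in\Hc}q^i$. Throughout, we assume
$2f$-redundancy with $f\ge1$, the bound
\begin{equation}\label{eq:frac}
\frac{f}{N-f}\le\frac{\mu}{3L},
\end{equation}
and the next two conditions. The proofs are in the appendix.

\begin{assump}[Smoothness]\label{as:L}
For every $i\in\Hc$, the gradient $\nabla q^i$ is $L$-Lipschitz.
\end{assump}

\begin{assump}[Strong convexity]\label{as:mu}
There is $\mu>0$ with
$\langle\nabla q^{\Hc}(x)-\nabla q^{\Hc}(y),\,x-y\rangle\ge\mu\|x-y\|^2$
for all $x,y\in\R^d$.
\end{assump}

Thus $\mu\le L$ and $\xs$ is unique. The individual costs need not be convex.

\begin{remark}
The condition $f\ge1$ is implicit in \cite{GDV}, since redundancy says nothing
when $f=0$. If $f=0$ and $T=1$, our upper bounds still hold with the same proofs,
as \eqref{eq:grad} below is then not needed. If $f=0$ and $T>1$, exact
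convergence can fail. For example, with costs $\frac12(x-2)^2$ and $(x+1)^2$ and
$T=2$, one round moves the minimizer $0$ to $\alpha^2$.
\end{remark}

Each of the four theorems of \cite{GDV} asserts a bound
$\E\|\xb_k-\xs\|^2\le\lambda^k\,\E\|\xb_0-\xs\|^2+R$.
Table~\ref{tab} lists their parameters for comparison.

\begin{table}[h]
\centering
\caption{The statements of \cite{GDV}}\label{tab}
\begin{tabular}{lllll}
\toprule
 & Setting & Largest $\alpha$ & $\lambda$ & $R$\\
\midrule
Theorem 1 & deterministic, $T=1$ & $\mu/(4L^2)$ & $1-\mu\alpha/6$ & $0$\\
Theorem 2 & deterministic, $T>1$ & $\mu/(16TL^2)$ & $1-\mu T\alpha/6$ & $0$\\
Theorem 3 & stochastic, $T=1$ & $\mu/(12L^2)$ & $1-\mu\alpha/6$ &
 $14\sigma^2\alpha/\mu+2\sigma^2f/(\mu L|\Hc|)$\\
Theorem 4 & stochastic, $T>1$ & $\mu/(144TL^2)$ & $1-\mu T\alpha/18$ &
 $162T\sigma^2\alpha/\mu+54\sigma^2f/(\mu L|\Hc|)$\\
\bottomrule
\end{tabular}
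\end{table}

\subsection{Deterministic Settings}

\begin{thm}\label{thm:det}
Let $G^i=\nabla q^i$, $T\ge1$ and $\alpha\le\mu/(4TL^2)$. Then, for all $k\ge0$,
\[
\|\xb_k-\xs\|\le\Big(1-\frac{\mu T\alpha}{6}\Big)^{k}\|\xb_0-\xs\| .
\]
\end{thm}

\begin{remark}
Squaring gives the first two rows of Table~\ref{tab}, with $\lambda^{2k}$ in
place of $\lambda^k$. For $T>1$ the step size may be four times larger.
\end{remark}

\subsection{Stochastic Settings}

Let $\Pc_{k,t}$ be the $\sigma$-field generated by $\xb_0,\dots,\xb_k$ and by
the iterates $x^i_{k,\ell}$ with $i\in\Hc$ and $\ell\le t$. We need only the
following part of the noise assumption of \cite{GDV}. Independence between
agents is not used.

\begin{assump}\label{as:noise}
For $i\in\Hc$, the error $\xi^i_{k,t}=G^i(x^i_{k,t})-\nabla q^i(x^i_{k,t})$
satisfies $\E[\xi^i_{k,t}\mid\Pc_{k,t}]=0$ and
$\E[\|\xi^i_{k,t}\|^2\mid\Pc_{k,t}]\le\sigma^2$.
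\end{assump}

\begin{thm}\label{thm:sto}
Let Assumption~\ref{as:noise} hold, and let $T\ge1$ and $\alpha\le\mu/(4TL^2)$.
Put $c_1=8$, and $c_T=152$ for $T>1$. Then, for all $k\ge0$,
\begin{equation}\label{eq:sto}
\E\|\xb_k-\xs\|^2\le\Big(1-\frac{\mu T\alpha}{6}\Big)^{k}\E\|\xb_0-\xs\|^2
+\frac{c_T\,\sigma^2\alpha}{\mu}+\frac{162\,\sigma^2f}{\mu^2T|\Hc|}.
\end{equation}
If moreover $\|\xi^i_{k,t}\|\le\sigma$ almost surely, the last term may be
replaced by $54\sigma^2f/(\mu L|\Hc|)$.
\end{thm}

\begin{remark}
The step-size range and the first two terms of \eqref{eq:sto} are at least as
good as in the last two rows of Table~\ref{tab}. In particular,
\cite[Theorem 4]{GDV} follows exactly as printed if $T\ge3L/\mu$, or if the
noise is bounded by $\sigma$. In general our last term has $\mu^2T$ where
\cite{GDV} has $\mu L$. The next theorem shows that this is unavoidable.
\end{remark}

\begin{thm}\label{thm:low}
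Let $0<\mu\le L$, $\sigma>0$ and $T\ge1$, and let $N>f\ge1$ satisfy
\eqref{eq:frac}. There is a $2f$-redundant instance satisfying
Assumptions~\ref{as:L}--\ref{as:noise}, with
$\|\xb_0-\xs\|^2=\sigma^2f/(2\mu^2T|\Hc|)$, such that for every $\alpha>0$ and
every $k\le f/4$,
\[
\E\|\xb_k-\xs\|^2\ge\frac{\sigma^2f}{4\mu^2T|\Hc|}.
\]
\end{thm}

\begin{remark}\label{rem:false}
This refutes the last two rows of Table~\ref{tab}. Fix $T$, and take
$\mu=\sigma=1$, $L=432T$ and $|\Hc|=3Lf$. Then neither $\rho=f/|\Hc|$ nor the
initial error depends on $f$. The last term of the claimed bound is at most
$54\rho/L=\rho/(8T)$. Choose $\alpha$ small, and then $k$ large, so that the
other two terms sum to less than $\rho/(8T)$. For $f=4k$, the claimed bound is
below the lower bound $\rho/(4T)$ of Theorem~\ref{thm:low}. The same order of
choices shows that the constant $162$ in \eqref{eq:sto} cannot be replaced by
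one below $1/4$.

The proofs in \cite{GDV} apply the noise assumption to agents selected by the
filter, although the selection depends on that same noise. We avoid this by
bounding the effect of the filter before taking any expectation.
\end{remark}

\section*{Summary}

The CE filter averages the non-faulty updates after applying matrices of norm at
most one to at most $f$ of them. A round of filtered local SGD is therefore one
gradient step plus perturbations that can be bounded separately. This proves the
exact fault-tolerance theorem of Gupta, Doan and Vaidya for all numbers of local
steps at once. With noisy gradients, it gives a Byzantine error of order
$\sigma^2f/(\mu^2T|\Hc|)$, and this order is attained.

\appendix

Write $n=N-f$, $\rho=f/n$ and $\gamma=T\alpha$.

\subsection{Proof of Theorem~\ref{thm:det}}

The hypotheses give $\rho L\le\mu/3$, $\gamma L^2\le\mu/4$ and
$\gamma\mu\le\gamma L\le1/4$. Translate so that $\xs=0$. We use two standard
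facts, valid for all $x\in\R^d$:
\begin{align}
\|\nabla q^i(x)\|&\le L\|x\|\qquad(i\in\Hc),\label{eq:grad}\\
\|x-\gamma\nabla q^{\Hc}(x)\|&\le(1-\mu\gamma)\|x\|.\label{eq:gd}
\end{align}
For \eqref{eq:grad}, redundancy says that $0$ minimizes the sum of the costs
over $\Hc$ and also the sum over $\Hc\setminus\{i\}$. Subtracting the gradients
of the two sums gives $\nabla q^i(0)=0$, and Assumption~\ref{as:L} applies. For
\eqref{eq:gd}, the map $x\mapsto x-\gamma\nabla q^{\Hc}(x)$ fixes $0$ and is
$(1-\mu\gamma)$-Lipschitz. Indeed, if $q^{\Hc}$ is $C^2$, the Jacobian is
symmetric with eigenvalues in $[1-\gamma L,1-\gamma\mu]\subset[0,1-\gamma\mu]$.
The Lipschitz bound extends to the general case by mollifying $q^{\Hc}$, which
preserves $\mu$ and $L$.

Fix a round $k$. Write $x=\xb_k$, $x^+=\xb_{k+1}$ and $x^i_t=x^i_{k,t}$, and let
$u^i=x^i_T-x$ be the update of agent $i$.

\begin{lem}[The filter]\label{lem:filter}
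There are matrices $M^i$, $i\in\Hc$, with $\|M^i\|\le1$ and all but at most $f$
equal to $I$, such that
\[
x^+=x+\frac1n\sum_{i\in\Hc}M^iu^i .
\]
\end{lem}

\begin{proof}
Since $|\Fc_k|=|\Hc|$, there is a bijection $b:\Hc\to\Fc_k$ that fixes each
element of $\Hc\cap\Fc_k$. Then $x^+=x+\frac1n\sum_{i\in\Hc}u^{b(i)}$. If $i$ is
kept, take $M^i=I$. Otherwise $i$ is one of the $f$ discarded agents while $b(i)$
is kept, so $\|u^{b(i)}\|\le\|u^i\|$. Take
$M^i=u^{b(i)}(u^i)^{\top}/\|u^i\|^2$, or $M^i=0$ if $u^i=0$.
\end{proof}

We state the second lemma with noise, so that it also serves for
Theorem~\ref{thm:sto}. For $i\in\Hc$ let
$w^i_t=\alpha\sum_{\ell<t}\big(G^i(x^i_\ell)-\nabla q^i(x^i_\ell)\big)$.
In the deterministic setting $w^i_t=0$.

\begin{lem}[The local steps]\label{lem:drift}
For $i\in\Hc$ we have $u^i=-\gamma\nabla q^i(x)-w^i_T-r^i$, where
\[
\|r^i\|\le\frac{\mu\gamma}{6}\|x\|+\frac{4\alpha L}{3}\sum_{t<T}\|w^i_t\| .
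\]
\end{lem}

\begin{proof}
Put $S=\alpha L\sum_{t<T}\|x^i_t-x\|$. For $0\le t\le T$, \eqref{eq:local} and
Assumption~\ref{as:L} give
\[
\big\|x^i_t-x+t\alpha\nabla q^i(x)+w^i_t\big\|
=\alpha\Big\|\sum_{\ell<t}\big(\nabla q^i(x^i_\ell)-\nabla q^i(x)\big)\Big\|
\le S .
\]
For $t=T$ this says $\|r^i\|\le S$. For $t<T$ it gives
$\|x^i_t-x\|\le t\alpha L\|x\|+\|w^i_t\|+S$, by \eqref{eq:grad}. Sum over $t<T$
and multiply by $\alpha L$ to get
\[
S\le\frac{\gamma^2L^2}{2}\|x\|+\alpha L\sum_{t<T}\|w^i_t\|+\gamma LS .
\]
Now use $\gamma^2L^2/2\le\mu\gamma/8$ and $\gamma L\le1/4$, and solve for $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By the two lemmas, with $w^i_t=0$,
\begin{equation}\label{eq:id}
x^+=\big(x-\gamma\nabla q^{\Hc}(x)\big)
+\frac\gamma n\sum_{i\in\Hc}(I-M^i)\nabla q^i(x)
-\frac1n\sum_{i\in\Hc}M^ir^i .
\end{equation}
The first term has norm at most $(1-\mu\gamma)\|x\|$, by \eqref{eq:gd}. The
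second has at most $f$ nonzero summands and $\|I-M^i\|\le2$, so by
\eqref{eq:grad} its norm is at most
$2\rho\gamma L\|x\|\le\frac23\mu\gamma\|x\|$. The third has norm at most
$\frac16\mu\gamma\|x\|$. Hence $\|x^+\|\le(1-\mu\gamma/6)\|x\|$ in every round.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sto}}

\begin{proof}
Keep the notation above, and put
$y=x-\gamma\nabla q^{\Hc}(x)-\frac1n\sum_{i\in\Hc}w^i_T$. With noise, the first
term of \eqref{eq:id} becomes $y$, and a fourth term
$\frac1n\sum_{i\in\Hc}(I-M^i)w^i_T$ appears. Bound the second and third terms as
before, and apply Cauchy--Schwarz to the at most $f$ nonzero summands of the
fourth. For every outcome,
\begin{equation}\label{eq:path}
\|x^+\|\le\|y\|+\frac56\mu\gamma\|x\|
+\frac{4\alpha L}{3n}\sum_{i\in\Hc}\sum_{t<T}\|w^i_t\|
+2\Big(\frac\rho n\sum_{i\in\Hc}\|w^i_T\|^2\Big)^{1/2}.
\end{equation}
The right-hand side involves neither the filter nor the Byzantine reports of
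this round.

Let $e_k=(\E\|\xb_k\|^2)^{1/2}$. We may assume $e_0<\infty$, and then the
recursion below keeps every $e_k$ finite. By Assumption~\ref{as:noise}, $w^i_t$
is a sum of $t$ martingale differences. So $\E[w^i_t\mid x]=0$ and
$\E\|w^i_t\|^2\le t\alpha^2\sigma^2$. With \eqref{eq:gd} and the convexity of
$\|\cdot\|^2$, this gives
$\E\|y\|^2\le(1-\mu\gamma)^2e_k^2+\gamma\alpha\sigma^2$. Minkowski's inequality
turns \eqref{eq:path} into
\[
e_{k+1}\le(\E\|y\|^2)^{1/2}+\tfrac56\mu\gamma\,e_k+\gamma\beta,
\qquad
\beta=\tfrac43L\alpha\sigma\sqrt{T-1}+2\sigma\sqrt{\rho/T}.
\]
For positive weights $\theta_j$ with sum one,
$(\sum_ja_j)^2\le\sum_ja_j^2/\theta_j$. Take the weights $1-\mu\gamma$,
$\frac56\mu\gamma$ and $\frac16\mu\gamma$. Since $1-\mu\gamma\ge\frac34$, we get
\[
e_{k+1}^2\le\Big(1-\frac{\mu\gamma}6\Big)e_k^2
+\frac43\gamma\alpha\sigma^2+\frac{6\gamma\beta^2}{\mu}.
\]
Summing the geometric series,
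\[
e_k^2\le\Big(1-\frac{\mu\gamma}6\Big)^ke_0^2
+\frac{8\sigma^2\alpha}{\mu}+\frac{36\beta^2}{\mu^2}.
\]
The weights $\frac19$ and $\frac89$ give
$36\beta^2\le576(T-1)L^2\alpha^2\sigma^2+162\sigma^2\rho/T$. The first summand
vanishes for $T=1$ and is always at most $144\mu\alpha\sigma^2$. This proves
\eqref{eq:sto}.

If the noise is bounded by $\sigma$, then $\|w^i_T\|\le\gamma\sigma$, so the
fourth term has norm at most $2\rho\gamma\sigma$. In $\beta$ we may then replace
$\rho/T$ by $\rho^2$, and $162\rho^2\le54\rho\mu/L$ by \eqref{eq:frac}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
Put $p=\rho/(2T)$ and $a=\sigma/(\mu\sqrt p)$. Give every non-faulty agent the
loss
\[
Q\big((z_1,z_2);X\big)=\frac\mu2(z_1-aX)^2+\frac L2z_2^2
\]
on $\R^2$, with independent samples $X\sim\mathrm{Bernoulli}(p)$. The costs are
identical, hence $2f$-redundant. Their Hessian is $\mathrm{diag}(\mu,L)$, and the
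gradient variance is $\mu^2a^2p(1-p)\le\sigma^2$. The minimizer is $\xs=(ap,0)$,
so $\|\xs\|^2=\sigma^2\rho/(2\mu^2T)$. Let $\xb_0=0$, and let the Byzantine
agents always report $0$.

A non-faulty agent that starts at $0$ and draws only zeros also reports $0$.
Suppose a round starts at $0$ and at most $f$ of its $nT$ samples equal $1$. Then
at least $N-f$ reports equal $0$, so the filter keeps only such reports and the
round ends at $0$. The number of ones in a round has mean $f/2$ and variance at
most $f/2$. By Chebyshev's inequality, it exceeds $f$ with probability at most
$2/f$. For $k\le f/4$, a union bound gives $\Pr(\xb_k=0)\ge1/2$, and therefore
$\E\|\xb_k-\xs\|^2\ge\frac12\|\xs\|^2=\sigma^2\rho/(4\mu^2T)$.
\end{proof}

\end{document}
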